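# Optimal global convergence rates of two self-scaling cutting plane methods for monotone Lipschitz equations with and without convex constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-free projection methods solve monotone equations $F(x)=0$ over a convex set, but their convergence theorems usually give no rate, or a rate that depends only on the Lipschitz constant. This study assigns to every Lipschitz map numbers $\sigma_1\ge\dots\ge\sigma_n$, which are its singular values when the map is affine. Let $F$ be monotone and Lipschitz on $\mathbb R^n$, with a feasible zero within a known distance $R$ of the starting point. We prove that the optimal worst-case number of evaluations that a deterministic method needs to find a feasible point with $\|F(x)\|\le\epsilon$ is, up to absolute constant factors,

$$1+\sum_{i=1}^n\log^+\frac{\sigma_1\sigma_iR^2}{i\,\epsilon^2}\ \ \text{with convex constraints},\qquad 1+\sum_{i=1}^n\log^+\frac{\sigma_iR}{i\,\epsilon}\ \ \text{without constraints}.$$

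Both formulas hold in every dimension and for every prescribed bound on the $\sigma_i$. They are attained by two self-scaling methods that are given no information about the $\sigma_i$. The methods store their past data and solve convex subproblems exactly, and only evaluations of $F$ are counted.

## 1 Introduction

Projection methods with conjugate gradient (CG) directions are a common tool for the problem

$$F(x)=0,\qquad x\in\psi, \tag{1}$$

where $\psi\subseteq\mathbb R^n$ is closed and convex. Throughout, $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and monotone, that is,

$$(F(x)-F(y))^\top(x-y)\ge0,\qquad x,y\in\mathbb R^n. \tag{2}$$

We assume that (1) has a solution $x^*$ with $\|x^*-x_0\|\le R$, where $x_0\in\psi$ is the starting point. A method may evaluate $F$ anywhere in $\mathbb R^n$.

Ibrahim et al. [1] combined two self-scaling CG directions with the hyperplane projection step of Solodov and Svaiter [2]. Their main theorem asserts that $\|F(x_k)\|\to0$ under these assumptions, and gives no rate. Feng et al. [3] and Hamiss et al. [4] proved convergence of related methods without Lipschitz continuity.

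The standard quantitative results are stated in terms of the Lipschitz constant $L$. Extragradient-type steps reach residual $\epsilon$ in $O(L^2R^2/\epsilon^2)$ evaluations (see [5]). For $\psi=\mathbb R^n$, Yoon and Ryu [6] obtained $O(LR/\epsilon)$, which is optimal in high dimension when only $L$ is prescribed. Recently, Ji et al. [7] derived this order for variational inequalities by accumulative regularization. Their residual includes the normal cone, so it does not bound $\|F(x)\|$ in (1). Jiang and Mokhtari [8] proved the gap rate $O(\min\{k^{-1},\sqrt n\,k^{-5/4}\})$ for a quasi-Newton method, assuming a Lipschitz Jacobian.

For linear systems, on the other hand, the speed of CG depends on the whole spectrum, and a few large eigenvalues cost little [9]. Liu et al. [10] and Doikov and Rodomanov [11] gave spectrum-dependent bounds for minimization. Obozov and Gasnikov [12] determined the joint dependence on dimension and accuracy in convex minimization.

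Motivated by these results, we determine how the complexity of (1) depends on the spectrum of a nonlinear map. Define

$$\sigma_i=\sigma_i(F)=\inf_{\dim U<i}\operatorname{Lip}(\Pi_{U^\perp}F),\qquad \Phi_\sigma(t)=\sum_{i=1}^n\log^+\frac{\sigma_it}{i}. \tag{3}$$

Here $U$ ranges over linear subspaces, $\Pi_{U^\perp}$ is the orthogonal projector onto $U^\perp$, and $\log^+s=\log\max\{1,s\}$. The $\sigma_i$ are the Kolmogorov widths of the set of difference quotients of $F$. Thus $\sigma_1=L$, $\sigma_i=0$ for $i>n$, and (3) adds no assumption on $F$. The contributions are as follows:

- Algorithm 1 generates feasible points whose best residual tends to zero at an explicit rate, under the assumptions of [1] and with no knowledge of $R$ or the $\sigma_i$.
- Given $R$, its restarted form needs $O(1+\Phi_\sigma(LR^2/\epsilon^2))$ evaluations.
- Given $R$ and $\psi=\mathbb R^n$, Algorithm 2 needs $O(1+\Phi_\sigma(R/\epsilon))$ evaluations.
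- Both bounds are optimal among deterministic methods, up to absolute constants, for every dimension, accuracy and prescribed sequence of bounds on the $\sigma_i$.

Since $\Phi_\sigma(t)\le Lt$, these orders are never worse than $L^2R^2/\epsilon^2$ and $LR/\epsilon$. They are polynomially better when the $\sigma_i$ decay polynomially. We know of no earlier determination of either complexity up to constant factors. Our algorithms differ from those of [1] and are not matrix-free.

Section 2 describes the algorithms and Section 3 proves the upper bounds. Section 4 proves the lower bounds, Section 5 applies the results to particular spectra, and Section 6 concludes.

## 2 Two self-scaling cutting plane algorithms

We write $\mathbb B$ for the closed unit ball, $\mathbb B(a,r)=a+r\mathbb B$, and $\|g\|_M^2=g^\top Mg$. The letters $C$ and $c$ denote positive absolute constants.

### 2.1 Computing the scaling matrix from secant vectors

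Two evaluations give the *secant vector*

$$v(x,w)=\frac{F(w)-F(x)}{\|w-x\|},\qquad v(x,x)=0.$$

Let $V$ be the sum of $vv^\top$ over the secant vectors collected so far. For $\lambda>0$, define

$$H=I+V/\lambda^2,\qquad d_V(\lambda)=\operatorname{tr}(I-H^{-1}). \tag{4}$$

The function $d_V$ is nonincreasing in $\lambda$. Adding one term to $V$ raises it by an amount in $[0,1]$. Scaling along differences of operator values goes back to Shor and Zhurbenko [13], and the use of $\log\det H$ as a potential is familiar from online learning [14].

### 2.2 Computing the iterate from an inscribed ellipsoid

For a closed convex set $K$, a point $a$ and $\rho>0$, consider the convex program

$$P(K;a,\rho)=\min\Big\{\frac{\|z-a\|^2}{\rho^2}-\log\det\frac B\rho\ :\ z\in\psi,\ \ 0\prec B\preceq\rho I,\ \ z+B\mathbb B\subseteq K\Big\}. \tag{5}$$

If it is feasible, the minimum is attained and is nonnegative. We call an optimal $z$ the *center*. Shortening the long axes shows that every ellipsoid in $K$ with center $z\in\psi$ and semi-axes $b_i$ gives

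$$P(K;a,\rho)\le\|z-a\|^2/\rho^2+\sum_i\log^+(\rho/b_i). \tag{6}$$

Program (5) is a regularized form of the inscribed ellipsoid of Tarasov, Khachiyan and Erlikh [15]. Lee et al. [16] similarly add a quadratic term to the volumetric barrier.

**Algorithm 1: The self-scaling method for convex-constrained equations**

**Step 1:** Choose $\rho>0$. Set $K_0=\mathbb R^n$, $V_0=0$, $L_0=0$ and $k=0$.

**Step 2:** Let $x_k$ be the center for $P(K_k;x_0,\rho/24)$ and let $F_k=F(x_k)$. Stop if $F_k=0$. Otherwise put

$$\delta_k=\min_{j\le k}\|F_j\|,\quad \Lambda_k=\max\Big\{L_k,\frac{\delta_k}\rho\Big\},\quad\lambda_k=\frac{\delta_k^2}{\rho^2\Lambda_k},\quad H_k=I+\frac{V_k}{\lambda_k^2}.$$

**Step 3:** Evaluate $F$ at

$$w=x_k-\frac{H_k^{-1}F_k}{4\lambda_k},\qquad w'=x_k-\frac{F_k}{4\Lambda_k}.$$

Put $v=v(x_k,w)$, $v'=v(x_k,w')$ and $g_k=F(w)+F(w')$.

**Step 4:** Call the iteration *regular* if

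$$\|v\|_{H_k^{-1}}\le2\lambda_k,\qquad\|v'\|_{H_k^{-1}}\le2\lambda_k,\qquad\|v'\|\le2\Lambda_k. \tag{7}$$

In that case set $K_{k+1}=\{z\in K_k:g_k^\top(z-x_k)\le0\}$. Otherwise set $K_{k+1}=K_k$.

**Step 5:** Set $V_{k+1}=V_k+vv^\top+v'v'^\top$ and $L_{k+1}=\max\{L_k,\|v'\|\}$. Increase $k$ by one and return to Step 2.

At any time, the method reports an iterate $\bar x_k\in\psi$ with $\|F(\bar x_k)\|=\delta_k$.

### 2.3 Regularizing the unconstrained problem

For $\psi=\mathbb R^n$ we work in stages, following the recursive regularization of Allen-Zhu [17] (see also [7]). A stage has parameters $(a,b,\mu,r)$, and we put

$$G(x)=F(x)-b+\mu(x-a),\qquad\eta=\frac{\mu r^2}{64},\qquad Q_w(z)=G(w)^\top(w-z)-\mu\|w-z\|^2.$$

The trial points of all stages are kept in a list $W$. Reusing them is what avoids an extra logarithmic factor. For $w\in W$, let $\eta_w=\eta$ if $w$ was added in the current stage, and $\eta_w=0$ otherwise. A *witness* is a point $z\in\mathbb B(a,r)$ with $Q_w(z)\ge\eta_w$ for all $w\in W$.

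**Algorithm 2: The self-scaling method for unconstrained equations**

**Step 1:** Given $R,\epsilon>0$, set $(a,b,\mu,r)=(x_0,0,\epsilon/(2R),R)$, $V=0$ and $W=\emptyset$.

**Step 2:** Begin a stage. Stop if $\|F(a)\|\le\epsilon$.

**Step 3:** Let $\kappa$ be the least of $1,2,4,\dots$ with $d_V(\kappa\mu)\le2\kappa$. Put $\lambda=\kappa\mu$, $H=I+V/\lambda^2$, $M=\lambda H$, $\rho^2=\eta/(2\lambda)$, and

$$\ell_w(z)=G(w)^\top(w-z)+\tfrac12\|G(w)\|^2_{M^{-1}}+\eta-\eta_w,$$

$$K=\{z\in\mathbb B(a,2r):\ell_w(z)\ge0\ \text{for all }w\in W\}.$$

**Step 4:** Let $x$ be the center for $P(K;a,\rho)$ and let $w=x-(M+\mu I)^{-1}G(x)$. Append $w$ to $W$ and add $v(x,w)v(x,w)^\top$ to $V$.

**Step 5:** If a witness exists, return to Step 3. Otherwise choose $p\in\mathbb B(a,r)$ with $Q_w(p)\ge0$ for all $w\in W$. Replace $(a,b,\mu,r)$ by $(p,\ b+\mu(a-p),\ 2\mu,\ r/4)$ and return to Step 2.

## 3 Convergence analysis

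This section proves the upper bounds. We use two elementary inequalities:

$$\sum_{i\ge1}\log^+\frac Xi\le X,\qquad 1+\Phi_\sigma(2t)\le3(1+\Phi_\sigma(t)). \tag{8}$$

The first follows from $X^k/k!\le e^X$. For the second, use $2\sigma_i/i\le\sigma_j/j$ with $j=\lfloor i/2\rfloor$ when $i\ge2$, and bound the term $i=1$ by $\log2+\Phi_\sigma(t)$.

**Lemma 3.1** If $V$ is formed from at most $m$ secant vectors, then for $i\ge1$, $\lambda>0$ and $q\ge2$,

$$d_V(\lambda)\le i-1+\frac{m\sigma_i^2}{\lambda^2},\qquad\log\det\Big(I+\frac V{\lambda^2}\Big)\le\frac{3m}q+4\sum_j\log^+\frac{q\sigma_j}\lambda. \tag{9}$$

**Proof:** Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $V$. If $\dim U<i$, then $\sum_{j\ge i}\nu_j\le\operatorname{tr}(\Pi_{U^\perp}V)$. Hence $\sum_{j\ge i}\nu_j\le m\sigma_i^2$, which gives the first bound.

Let $k$ be the number of indices with $q\sigma_i^2>\lambda^2$. The eigenvalues with $j>k$ contribute at most $m\sigma_{k+1}^2/\lambda^2\le m/q$ to the log-determinant. For $j\le k$ and $i=\lceil j/2\rceil$ we have $\nu_j\le m\sigma_i^2/i$, so

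$$\log\Big(1+\frac{\nu_j}{\lambda^2}\Big)\le\log^+\frac m{qi}+\log\frac{2q\sigma_i^2}{\lambda^2}\le\log^+\frac m{qi}+2\log^+\frac{q\sigma_i}\lambda.$$

Each $i$ occurs at most twice. Summing and using (8) gives the second bound. ∎

The next lemma adapts the volume inequality of [15] to (5).

**Lemma 3.2** Fix $a$ and $\rho$. Let $K^+\subseteq K$ be closed convex sets for which (5) is feasible, with values $P^+$ and $P$. If the center $x$ for $K$ is not interior to $K^+$, then $P^+\ge P+\log(9/8)$.

**Proof:** Rescale so that $\rho=1$. By simultaneous diagonalization, write the optimal ellipsoids for $K$ and $K^+$ as $x+S\mathbb B$ and $z+SD\mathbb B$, where $D=\operatorname{diag}(d_i)\succ0$. Put $u=z-x$ and $\bar z=(x+z)/2\in\psi$. Then

$$\|\bar z-a\|^2=\tfrac12\|x-a\|^2+\tfrac12\|z-a\|^2-\tfrac14\|u\|^2. \tag{10}$$

The ellipsoid $\bar z+\frac12S(I+D)\mathbb B$ lies in $K$ and has semi-axes at most one. Using it in (6) gives

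$$P^+-P\ge\sum_i\log\frac{(1+d_i)^2}{4d_i}.$$

All terms are nonnegative, so the claim holds if some $d_i\le1/2$.

Otherwise, $\Sigma=SDS^\top$ satisfies $\Sigma\preceq2SD^2S^\top$. Since $x$ is not interior to $z+SD\mathbb B$, we get $u^\top\Sigma^{-1}u\ge1/2$. Moreover,

$$\xi^\top\Sigma\xi\le\|S^\top\xi\|\,\|DS^\top\xi\|\le\|\xi\|^2.$$

The support function $h$ of $K-\bar z$ obeys

$$h(\xi)+\tfrac12u^\top\xi\ge\|S^\top\xi\|,\qquad h(\xi)-\tfrac12u^\top\xi\ge\|DS^\top\xi\|.$$

Thus $h\ge0$, and multiplying the two inequalities shows that $K\supseteq\bar z+(\Sigma+uu^\top/4)^{1/2}\mathbb B$. At most one semi-axis of this ellipsoid exceeds one, and its logarithm is at most $\|u\|^2/8$. By (6) and (10),

$$P\le\tfrac12(P+P^+)-\tfrac12\log\big(1+\tfrac14u^\top\Sigma^{-1}u\big),$$

which proves the claim. ∎

**Lemma 3.3** Algorithm 1 is well defined. The matrices $H_k$ are nondecreasing, $g_k\ne0$ in every regular iteration, and

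$$x^*+\frac\rho{24}H_k^{-1/2}\mathbb B\subseteq K_k. \tag{11}$$

**Proof:** The number $1/\lambda_k=\max\{L_k\rho^2/\delta_k^2,\ \rho/\delta_k\}$ is nondecreasing, and hence so is $H_k$. Also $\lambda_k\le\Lambda_k$.

Consider a regular iteration, and put

$$\alpha=\|F_k\|_{H_k^{-1}},\qquad\beta=\|F_k\|\sqrt{\lambda_k/\Lambda_k}\ge\lambda_k\rho.$$

Since $\|w-x_k\|\le\alpha/(4\lambda_k)$, condition (7) gives

$$\|F(w)-F_k\|_{H_k^{-1}}\le\frac\alpha2,\quad\|F(w')-F_k\|_{H_k^{-1}}\le\frac\beta2,\quad\|F(w')-F_k\|\le\frac{\|F_k\|}2.$$

Therefore $\|g_k\|_{H_k^{-1}}\le3\sqrt{\alpha^2+\beta^2}$. By monotonicity,

$$g_k^\top(x_k-x^*)\ge F(w)^\top(x_k-w)+F(w')^\top(x_k-w')\ge\frac{\alpha^2+\beta^2}{8\lambda_k}\ge\frac\rho{24}\|g_k\|_{H_k^{-1}}.$$

As $\beta>0$, we have $g_k\ne0$. The new half-space contains the ellipsoid in (11), and these ellipsoids decrease with $k$. Induction gives (11) and the feasibility of (5). ∎

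**Theorem 3.1** Let $F$ be monotone and Lipschitz on $\mathbb R^n$, and let (1) have a solution within distance $R$ of $x_0$.

(a) For every $\rho>0$, Algorithm 1 either stops at a solution or satisfies $\lim_{k\to\infty}\|F(\bar x_k)\|=0$. More precisely, $\|F(\bar x_T)\|>\epsilon>0$ implies

$$T\le2\Big(\frac{72R}\rho\Big)^2+50\sum_i\log^+\frac{72^2\sigma_1\sigma_i\rho^2}{\epsilon^2}. \tag{12}$$

(b) For $T=1,2,4,\dots$, run Algorithm 1 afresh up to $x_T$ with $\rho=144R/\sqrt T$. For every $\epsilon>0$, this finds $x\in\psi$ with $\|F(x)\|\le\epsilon$ within $C\big(1+\Phi_\sigma(\sigma_1R^2/\epsilon^2)\big)$ evaluations.

**Proof:** (a) By Lemma 3.2 and (11), at most $9\big(576R^2/\rho^2+\frac12\log\det H_T\big)$ of the first $T$ iterations are regular.

If one of the first two tests in (7) fails, then $\det H_{k+1}\ge5\det H_k$. If the third fails, then $\max\{L_k,\epsilon/\rho\}$ at least doubles. Since $L_k\le L$, this happens at most $\log_2^+(L\rho/\epsilon)$ times. Hence

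$$T\le(72R/\rho)^2+6\log\det H_T+2\log^+(L\rho/\epsilon).$$

Applying (9) with $m=2T$ and $q=72$ yields

$$T\le2(72R/\rho)^2+48\sum_i\log^+(72\sigma_i/\lambda_T)+4\log^+(L\rho/\epsilon).$$

We have $1/\lambda_T\le\max\{L\rho^2/\epsilon^2,\rho/\epsilon\}$ and $\sigma_i^2\le\sigma_1\sigma_i$. So each term of this sum is at most the corresponding term in (12). The last summand is at most twice the term $i=1$ there. This proves (12), and hence $\delta_k\to0$.

(b) Put $t=\sigma_1R^2/\epsilon^2$ and $Z=T/(e\cdot72^2\cdot144^2)$. If the run of length $T$ fails, (12) gives

$$T\le100\sum_i\log^+\frac{\sigma_it}{eZ}.$$

If at most $Z$ terms are positive, the sum is at most $\Phi_\sigma(t)$. Otherwise $\sigma_it/i\ge e$ for all $i\le Z$, so $\Phi_\sigma(t)\ge Z-1$. In both cases $T\le C(1+\Phi_\sigma(t))$. A run uses at most $3T+1$ evaluations and the lengths double, which completes the proof. ∎

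We now turn to Algorithm 2. Let $x^\circ$ be the unique zero of the continuous, strongly monotone map $G$.

**Lemma 3.4** Algorithm 2 is well defined, and it stops if a stage with $\mu\ge L$ is reached. Every iteration begins with a witness $\hat z$, and

$$\ell_w(\hat z)\ge\eta+\mu\|w-\hat z\|^2+\tfrac12\|G(w)\|^2_{M^{-1}}\quad(w\in W),\qquad\hat z+2\rho H^{-1/2}\mathbb B\subseteq K. \tag{13}$$

**Proof:** We show by induction that every stage satisfies

$$\|x^\circ-a\|\le r,\qquad\|b\|+2\mu r\le\epsilon. \tag{14}$$

Let $z_0$ be a zero of a monotone map $G_0$, and let $z_1$ be the zero of $G_0+\mu(\cdot-p)$. Then $(p-z_1)^\top(z_1-z_0)\ge0$, so $\|z_1-p\|\le\|z_0-p\|$. With $G_0=F$ and $p=x_0$, this gives (14) in the first stage.

Strong monotonicity gives $Q_w(x^\circ)\ge0$ for all $w$. Thus $x^\circ$ is a witness when a stage begins, and the point $p$ in Step 5 exists. At the midpoint of $p$ and $x^\circ$, every $Q_w$ is at least $\mu\|p-x^\circ\|^2/4$. Since this midpoint is not a witness, $\|p-x^\circ\|<r/4$. The next map is $G+\mu(\cdot-p)$, so the first part of (14) persists. The second persists because $\|b\|$ grows by at most $\mu r$ while $\mu r$ is halved.

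If $\mu\ge L$, then

$$\|F(a)\|\le\|F(x^\circ)\|+Lr\le\|b\|+2\mu r\le\epsilon.$$

The first part of (13) restates the definition of a witness. It implies $\ell_w(\hat z)\ge\sqrt{2\eta}\,\|G(w)\|_{M^{-1}}=2\rho\|G(w)\|_{H^{-1}}$. Since $\rho^2=r^2/(128\kappa)$, we also have $2\rho\le r$, and the second part follows. ∎

Define the potential $\Psi=P(K;a,\rho)+\log\det H$. By (6) and (13),

$$0\le\Psi\le128\kappa+\tfrac32\log\det H. \tag{15}$$

An *epoch* is a maximal run of iterations with the same stage and the same $\kappa$.

**Lemma 3.5** Let primes refer to the next iteration of Algorithm 2. If that iteration is in the same epoch, then $\Psi'\ge\Psi+\log(9/8)$. Otherwise $\Psi'\ge\Psi-560\kappa$.

**Proof:** Within an epoch, $H'\succeq H$ and $K'\subseteq K$. If $\|v(x,w)\|_{H^{-1}}>\lambda$, then $\det H'\ge2\det H$ and we are done. Otherwise $s=w-x$ and $y=F(w)-F(x)$ satisfy $\|y\|_{M^{-1}}\le\|s\|_M$. Since $G(w)=y-Ms$,

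$$\ell'_w(x)\le G(w)^\top s+\tfrac12\|G(w)\|_{M^{-1}}^2=\tfrac12\big(\|y\|_{M^{-1}}^2-\|s\|_M^2\big)\le0.$$

A witness still exists, so $G(w)\ne0$. Thus $x$ is not interior to $K'$, and Lemma 3.2 applies.

Now suppose the epoch changes, and put $\zeta=\mu'/\mu\in\{1,2\}$. The inequalities

$$d_{V'}(2\kappa\mu')\le2\kappa+1,\qquad d_V(\zeta\kappa'\mu)\le2\kappa'$$

give $\kappa'\le2\kappa$ and $\kappa\le\zeta\kappa'$. Hence

$$\lambda\le\lambda'\le4\lambda,\quad M'\succeq M/4,\quad\eta'\le\eta,\quad\rho\le6\rho',\quad K'\subseteq\mathbb B(a,2r).$$

Let $\hat z$ be the witness with which the current iteration began. Take a point $w$ used in the definition of $K$, and put $D=r+\|w-\hat z\|$. For $z\in K'$ we have $\|z-w\|\le3D$. Also $\|G'(w)-G(w)\|\le\mu\|w-a'\|\le2\mu D$. Using $M\succeq\mu I$, we obtain

$$
\begin{aligned}
-\ell_w(z)&\le G'(w)^\top(z-w)+6\mu D^2\\
&\le\eta+2\|G'(w)\|_{M^{-1}}^2+6\mu D^2\\
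&\le\eta+4\|G(w)\|_{M^{-1}}^2+22\mu D^2\le1431\,\ell_w(\hat z).
\end{aligned}
$$

The last step uses (13) and $\mu D^2\le65(\eta+\mu\|w-\hat z\|^2)$. Since $\ell_w$ is affine, it follows that

$$\hat z+\theta(K'-\hat z)\subseteq K,\qquad\theta=1/1500.$$

Apply this contraction to the optimal ellipsoid of $K'$, whose matrix is $B'$, and average the result with the ellipsoid in (13). Then $K$ contains a translate of $\big(\frac\theta2B'+\rho H^{-1/2}\big)\mathbb B$. List its semi-axes $b_i$ and the eigenvalues $b_i'$ of $B'$ in increasing order, and the eigenvalues $h_i$ of $H$ in decreasing order. By Weyl's monotonicity theorem,

$$b_i\ge\max\{\theta b_i'/2,\ \rho h_i^{-1/2}\}.$$

If $h_i\le2$, then $\log^+(\rho/b_i)\le\frac12\log h_i\le1-1/h_i$. If $h_i>2$, then

$$\log^+(\rho/b_i)\le\log(\rho'/b_i')+\log(12/\theta)\le\log(\rho'/b_i')+20(1-1/h_i).$$

Thus (6) gives $P\le512\kappa+P'+20d_V(\lambda)\le P'+552\kappa$. Finally,

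$$\log\det H-\log\det H'\le2\int_\lambda^{4\lambda}d_V(u)\frac{du}u\le6\kappa.$$

Adding the two estimates completes the proof. ∎

**Theorem 3.2** Under the assumptions of Theorem 3.1 with $\psi=\mathbb R^n$, Algorithm 2 finds a point with $\|F(x)\|\le\epsilon$ within $C(1+\Phi_\sigma(R/\epsilon))$ evaluations.

**Proof:** By Lemma 3.4 we may assume $\mu_0=\epsilon/(2R)<L$. In an epoch, $\Psi$ grows at least linearly with the iteration count, whereas the bound (15) grows at most logarithmically. In a stage, $\kappa$ is nondecreasing and at most $n$. Hence every stage is finite.

Ignore the stopping test, and let $T$ be the number of the first iteration with $\mu\ge6L$. The actual run uses at most $3T$ evaluations. At iteration $T$ we have $\log\det H\le TL^2/\mu^2\le T/36$. Since $\log(9/8)>1/24$, Lemma 3.5 and (15) give

$$T\le C\sum_{\text{epochs}}\kappa. \tag{16}$$

Let $k(\mu)$ be the number of indices $i$ with $T\sigma_i^2>i^3\mu^2$. If $\kappa\ge2$, then $i=\kappa/2$ satisfies $d_V(i\mu)>2i$, and (9) gives $i\le k(\mu)$. The values of $\kappa$ in the epochs of one stage are distinct powers of two, so their sum is at most $2+4k(\mu)$.

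There are at most $2+\log_2(12LR/\epsilon)\le C(1+\Phi_\sigma(R/\epsilon))$ stages. For every $q\ge1$, (8) gives

$$\sum_{l\ge0}k(2^l\mu_0)\le\sum_i\log_2^+\Big(\sqrt{\frac T{q^2i}}\cdot\frac{2q\sigma_i}{i\mu_0}\Big)\le\frac T{q^2}+2\Phi_\sigma\Big(\frac{4qR}\epsilon\Big).$$

Insert these bounds into (16) and take $q$ to be a large absolute constant. The term $T/q^2$ is absorbed on the left, and the second inequality in (8) completes the proof. ∎

## 4 Worst-case problems

This section shows that neither upper bound can be improved by more than a constant factor. Fix $\tau_1\ge\dots\ge\tau_n\ge0$ with $\tau_1>0$, and put $\tau_i=0$ for $i>n$. Call an instance of (1) *admissible* if $F$ is monotone, $\sigma_i(F)\le\tau_i$ for all $i$, and a solution lies within distance $R$ of $x_0=0\in\psi$.

Let $\mathcal N_c$ be the least $N$ for which some deterministic method, given $\psi,\tau,R$ and $\epsilon$, has the following guarantee: on every admissible instance, one of its first $N$ evaluations is at a point $x\in\psi$ with $\|F(x)\|\le\epsilon$. Define $\mathcal N_u$ in the same way with $\psi=\mathbb R^n$.

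The first problem uses the nested cubes of Nemirovski and Yudin [18]. We replace their maximum of affine functions by the increments of a running maximum, that is, by the discrete Skorokhod reflection map.

**Problem 4.1** (A single block). Fix integers $k,q\ge1$ and numbers $h,\varrho>0$. Put $\alpha=h/\varrho$ and $\underline h=16^{-q}h$. For $u\in\mathbb R^k$, $0\le l\le q$ and $1\le i\le k$, let

$$\varphi_{l,i}(u)=4^{-l}\alpha\big(|u_i-c_{l,i}|-4^{-l}\varrho\big),\qquad c_{0,i}=0,\quad c_{l,i}=c_{l-1,i}\pm2\cdot4^{-l}\varrho.$$

List these functions by increasing *round* $l$. The signs, and the order within each round $l\ge1$, are free choices. Replace each function by its two affine pieces to obtain a list $f_1,f_2,\dots$. For $\gamma\ge0$ define

$$m^0=\gamma,\quad m^s=\max\{m^{s-1},f_s(u)\},\quad p_s=m^s-m^{s-1},\quad\Gamma(u,\gamma)=\sum_sp_s\nabla f_s.$$

Let $m(u,\gamma)$ be the last value of $m^s$.

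Below, $\Delta$ denotes the difference between the values of a quantity at two arguments.

**Lemma 4.1** Problem 4.1 has the following properties.

(a) We have $\Delta\Gamma^\top\Delta u\ge\frac12(\Delta m)^2-\frac12(\Delta\gamma)^2$, and

$$\|\Delta\Gamma\|\le\tfrac92\alpha^2\|\Delta u\|+\tfrac32\alpha|\Delta\gamma|,\qquad|\Delta m|\le\max\{\alpha\|\Delta u\|,|\Delta\gamma|\}.$$

(b) The point $u^*=(c_{q,i})_i$ satisfies $\|u^*\|\le\sqrt k\varrho$, $\Gamma(u^*,0)=0$ and $m(u^*,0)=0$. If $m(u,0)\ge\underline h/2$, then $\|\Gamma(u,0)\|\ge\underline h^2/(12\sqrt k\varrho)$.

(c) If $\gamma\ge h$, then $\Gamma(u,\gamma)$ and $m(u,\gamma)$ do not depend on the free choices.

(d) An adversary can answer $kq$ successive queries $(u,\gamma)$ with values of $\Gamma$ and $m$ that remain correct under all later choices and satisfy $m\ge\underline h$.

**Proof:** (a) The numbers $p_s$ and $m^s-f_s$ are nonnegative and have product zero. Hence $\Delta p_s\,\Delta(m^s-f_s)\le0$, and

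$$\Delta\Gamma^\top\Delta u=\sum_s\Delta p_s\Delta f_s\ge\sum_s\Delta p_s\Delta m^s=\tfrac12\|\Delta p\|^2+\tfrac12(\Delta m)^2-\tfrac12(\Delta\gamma)^2.$$

This also gives $\|\Delta p\|\le2\|\Delta f\|+|\Delta\gamma|$. The matrix with rows $\nabla f_s^\top$ has squared norm at most $2\alpha^2\sum_l16^{-l}\le(3\alpha/2)^2$, which yields the bound on $\Delta\Gamma$. The bound on $\Delta m$ holds because $m$ is the maximum of $\gamma$ and $\alpha$-Lipschitz functions.

(b) We have $|c_{q,i}-c_{l,i}|\le4^{-l}\varrho$. So $f_s(u^*)\le0$ for all $s$, and the first claims follow. For $\gamma=0$,

$$\Gamma^\top(u-u^*)\ge\sum_sp_sf_s(u)=\sum_sp_sm^s\ge m^2/2.$$

Round $q$ gives $4^{-q}\alpha\|u-u^*\|_\infty\le m+\underline h\le3m$. Therefore

$$\|\Gamma\|\ge\frac{4^{-q}\alpha m}{6\sqrt k}\ge\frac{\underline h^2}{12\sqrt k\varrho}.$$

(c) For every choice of signs,

$$\varphi_{l+1,i}\le\tfrac14\varphi_{l,i}+\tfrac5{16}16^{-l}h\le\max\{\varphi_{l,i},16^{-l}h\}. \tag{17}$$

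If $\gamma\ge h$, the running maximum is therefore constant after round $0$.

(d) The adversary fixes one function per query, in rounds $l=1,\dots,q$. Among the coordinates not yet used in round $l$, it takes an $i$ that maximizes $|u_i-c_{l-1,i}|$. It puts $\varphi_{l,i}$ next in the list and chooses the sign that moves $c_{l,i}$ away from $u_i$. Then

$$\varphi_{l,i}(u)=4^{-l}\alpha|u_i-c_{l-1,i}|+16^{-l}h\ge\underline h.$$

No remaining function of round $l$ can exceed this value at $u$. By (17), no later round can raise the running maximum either. So all later increments vanish at this query. ∎

We next connect blocks of increasing size and decreasing slope. A direct connection would make the later outputs depend steeply on the earlier inputs, which could violate the bounds on $\sigma_i$. Instead, each block conceals a point, called its *key*, and the next block reveals its free choices only near that key.

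**Problem 4.2** (A chain of blocks). Fix an integer $N\ge1$, and put $\varrho=R/(3\sqrt N)$ and $\beta=\sqrt{\tau_1}/3$. Take $J$ blocks with parameters $(k_j,q_j,h_j,\varrho)$, where $2\le k_1<\dots<k_J$ are powers of two. With $M_j=(N+1)^{1/k_j}$, assume

$$\sum_jk_j\le2N,\quad\sum_jk_jq_j\ge N,\quad\alpha_j^2\le\frac{\tau_{4k_j}}{20},\quad\underline h_j\ge4M_jh_{j+1}\ \ (j<J). \tag{18}$$

Let $\xi$ be the first coordinate of $x$. Split the coordinates $2k_j,\dots,4k_j-1$ into $u_j,z_j\in\mathbb R^{k_j}$. For $j<J$, take keys $z_j^*$ with $\|z_j^*\|\le M_j\varrho$. Let $\chi(s)=\min\{1,\max\{0,2s-1\}\}$, and define

$$\gamma_1=0,\qquad\gamma_{j+1}=h_{j+1}\,\chi(\|z_j-z_j^*\|/\varrho).$$

Write $m_j$ for the value $m(u_j,\gamma_j)$ of block $j$. The components of $F$ are

$$
\begin{aligned}
F_{u_j}&=\Gamma_j(u_j,\gamma_j),\\
F_{z_j}&=4\alpha_{j+1}^2\big(z_j-[1-\chi(m_j/\underline h_j)]z_j^*\big)\qquad(j<J),\\
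F_\xi&=\beta^2\xi-\beta m_J.
\end{aligned}
$$

All other components are zero.

**Lemma 4.2** Problem 4.2 is admissible both for $\psi=\mathbb R^n$ and for $\psi=\{\xi=0\}$. For every deterministic method, the free choices and keys can be fixed so that each of its first $N$ queries satisfies

$$\|F(x)\|\ge\frac{\underline h_J^2}{12R},\qquad\text{and}\qquad\|F(x)\|\ge\beta\underline h_J\ \ \text{if }\xi=0. \tag{19}$$

**Proof:** *Monotonicity.* By (18), the Lipschitz constant of $F_{z_j}$ with respect to $m_j$ is at most $8\alpha_{j+1}^2M_j\varrho/\underline h_j\le2\alpha_{j+1}$. Also $|\Delta\gamma_{j+1}|\le2\alpha_{j+1}\|\Delta z_j\|$. Hence

$$\Delta F_{z_j}^\top\Delta z_j\ge4\alpha_{j+1}^2\|\Delta z_j\|^2-2\alpha_{j+1}|\Delta m_j|\,\|\Delta z_j\|\ge\tfrac12(\Delta\gamma_{j+1})^2-\tfrac12(\Delta m_j)^2.$$

Moreover $\Delta F_\xi\,\Delta\xi\ge-\frac14(\Delta m_J)^2$. When these inequalities are added to those of Lemma 4.1(a), the sum telescopes and gives (2).

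*Widths.* By Lemma 4.1(a), $F_{u_j}$ is $8\alpha_j^2$-Lipschitz and $m_j$ is $2\alpha_j$-Lipschitz in $x$. Since $\alpha_{j+1}\le\alpha_j/64$, the map $F_{z_j}$ is $\alpha_j^2$-Lipschitz. The components of blocks $j,\dots,J$ together therefore have Lipschitz constant at most $10\alpha_j^2\le\tau_{4k_j}/2$.

The constant of $F_\xi$ is at most $\beta^2+2\beta\alpha_J\le\tau_1/2$, so $\sigma_1(F)\le\tau_1$. For $i\ge2$, let $U$ in (3) be spanned by the first $i-1$ coordinate vectors. Only blocks with $4k_j>i$ remain, so $\sigma_i(F)\le\tau_i$.

*A solution.* The point with $u_j=u_j^*$, $z_j=z_j^*$ for $j<J$, and all other coordinates zero is a zero of $F$. Bernoulli's inequality gives $M_j^2\le1+2N/k_j$. Since $J\le N$, the squared norm of this point is at most $\varrho^2\sum_j(k_j+M_j^2)\le5N\varrho^2\le R^2$.

*The adversary.* In phase $j$, it plays the strategy of Lemma 4.1(d) in block $j$ for $k_jq_j$ queries. If $j<J$, it then chooses $z_j^*$ at distance at least $\varrho$ from the $z_j$-components of all queries so far. This is possible because, by volume, $N$ balls of radius $\varrho$ cannot cover a ball of radius $M_j\varrho$ in $\mathbb R^{k_j}$. After query $N$, it completes the blocks arbitrarily and chooses the remaining keys by the same rule.

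Consider a query in phase $j$. The earlier blocks and keys are already fixed, and so is $\gamma_j$. Lemma 4.1(d) determines $F_{u_j}$ and $m_j\ge\underline h_j$. For $i>j$, the rule for the keys guarantees $\gamma_i=h_i$, so Lemma 4.1(c) determines $F_{u_i}$ and $m_i\ge h_i$. For $j\le i<J$ we then have $F_{z_i}=4\alpha_{i+1}^2z_i$. Thus the whole answer is determined when the query is made, and it agrees with the final map.

*The residual.* Every query has $m_J\ge\underline h_J$, which gives the second bound in (19). For the first, let $j$ be the least index with $m_j\ge\underline h_j/2$. If $\gamma_j=0$, apply Lemma 4.1(b) with $\sqrt{k_j}\varrho\le R$. Otherwise $j>1$, $\|z_{j-1}-z_{j-1}^*\|>\varrho/2$ and $\chi(m_{j-1}/\underline h_{j-1})=0$. Then

$$\|F_{z_{j-1}}\|\ge2h_j^2/\varrho\ge\underline h_J^2/(12R).\qquad∎$$

**Theorem 4.1** There are absolute constants $c,C>0$ such that, for all $n$, all $\tau$ as above and all $R,\epsilon>0$,

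$$c\le\frac{\mathcal N_c}{1+\Phi_\tau(\tau_1R^2/\epsilon^2)}\le C,\qquad c\le\frac{\mathcal N_u}{1+\Phi_\tau(R/\epsilon)}\le C.$$

**Proof:** The upper bounds follow from Theorems 3.1 and 3.2. For the lower bounds, let $(\mathcal N,t)$ be either $(\mathcal N_c,\tau_1R^2/\epsilon^2)$ or $(\mathcal N_u,R/\epsilon)$, and put $h_*=4R/\sqrt t$. In the first case $\beta h_*=4\epsilon/3$, and in the second $h_*^2/(12R)=4\epsilon/3$. By Lemma 4.2, $\mathcal N>N$ whenever (18) can be met with $\underline h_J\ge h_*$.

Put $C_1=2880\cdot2^{32}$ and $S=\sum_{i\ge8}\log^+(\tau_it/i)$. Let $N\ge1$ be an integer with $(C_1+2048)N\le S$. For $k=2,4,8,\dots$, let $q(k)$ be the largest $q\in\{1,4,16,\dots\}$ such that

$$2^{32q}\le\frac{\tau_{4k}\,t}{2880N}, \tag{20}$$

and let $q(k)=0$ if there is none. Then $q(k)$ is nonincreasing, and $\log^+(\tau_it/(C_1N))\le128q(k)$ for $4k\le i<8k$. By (8),

$$S\le C_1N+512\sum_kkq(k),\qquad\text{so}\qquad\sum_kkq(k)\ge4N.$$

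If $q(k)\ge1$ for the power of two $k\in(N,2N]$, select this size alone. Otherwise only sizes $k\le N$ contribute. Discard those with $16^{kq(k)}<N+1$, which lowers the sum by at most $\log_2N\cdot\log_{16}(N+1)\le N$. Among the remaining sizes with equal $q(k)$, keep only the largest. This retains at least half of what is left.

In both cases the selected sizes $k_j$ and $q_j=q(k_j)$ satisfy the first two conditions of (18). For $j<J$ they also satisfy $q_{j+1}\le q_j/4$ and $M_j\le16^{q_j}$. Set $h_j=16^{4q_j}h_*$. The third condition of (18) is then (20), and the fourth holds because

$$\underline h_j/h_{j+1}\ge16^{2q_j}\ge4M_j.$$

Also $\underline h_J\ge h_*$. Thus $\mathcal N>N$ for every such $N$. Since $\mathcal N\ge1$, we obtain $\mathcal N\ge S/(C_1+2048)$.

Each of the first seven terms of $\Phi_\tau(t)$ is at most $2\log^+(\tau_1R/\epsilon)$. To account for them, take $\psi=\mathbb R^n$ and place Problem 4.1 in the first coordinate, with $k=1$, $\gamma=0$, $\varrho=R$ and $\alpha^2=\tau_1/5$. By Lemma 4.1 this instance is admissible, and the adversary keeps the residual at least $256^{-q}\tau_1R/60$ for $q$ queries. Hence

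$$\mathcal N_c\ge\mathcal N_u\ge c\,(1+\log^+(\tau_1R/\epsilon)).$$

Combining the two lower bounds completes the proof. ∎

## 5 Application

The numbers $\sigma_i$ can often be estimated from the form of the equation. Suppose that a monotone map is written as $F=F_0+A\phi$, where $A$ is a matrix with singular values $s_i(A)$ and the maps $F_0,\phi$ are Lipschitz. Discretized integral equations of Hammerstein type have this form. Letting $U$ be spanned by the leading left singular vectors of $A$ gives

$$\sigma_i(F)\le\operatorname{Lip}(F_0)+s_i(A)\operatorname{Lip}(\phi).$$

The algorithms do not need to know this decomposition.

Table 1 evaluates Theorem 4.1 for three sequences. It uses the consequence of Stirling's formula that $1+\sum_{i\le n}\log^+(Y/i)$ has the same order as $1+n\log(1+Y/n)$.

**Table 1. Order of the optimal deterministic number of evaluations, for $X=LR/\epsilon\ge2$.** The last two rows assume $n\ge X^2$. The constants in the second row depend on $p$.

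| Bound $\tau_i$ on $\sigma_i(F)$ | Without constraints | With convex constraints |
|---|---|---|
| $L$ | $n\log(1+X/n)$ | $n\log(1+X^2/n)$ |
| $L\,i^{-p}$, $p>0$ | $X^{1/(1+p)}$ | $X^{2/(1+p)}$ |
| $L$ for $i=1$, and $\ell\le L$ for $i\ge2$ | $\log X+\ell R/\epsilon$ | $\log X+L\ell R^2/\epsilon^2$ |

The last row shows how the two problems differ. Without constraints, one unknown steep output direction adds only a logarithm to the cost. With a single linear constraint, it can multiply the cost $\ell^2R^2/\epsilon^2$ by $L/\ell$.

## 6 Conclusion

We developed two self-scaling methods for equations that are monotone and Lipschitz on $\mathbb R^n$. The first replaces the qualitative conclusion of [1] by an explicit bound on the best feasible residual, under the same assumptions. Given a bound on the distance to a solution, its restarted form and the second method attain the optimal deterministic evaluation complexity of the constrained and unconstrained problems, respectively. This holds up to absolute constants for every dimension and every prescribed bound on the $\sigma_i$.

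The constants have not been optimized, and no numerical experiments are reported. The analysis does not cover randomized methods or inexact subproblem solutions, and we do not know whether the same bounds can be reached with the low storage of CG methods.
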